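# THE DOUBLY REGULARIZED SUPPORT VECTOR MACHINE BY SYMMETRY AND PROJECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The doubly regularized support vector machine (DrSVM) combines the hinge loss with the elastic-net penalty. Its central property, stated by Wang, Zhu and Zou (2006) for every Lipschitz loss, is the grouping effect: similar input variables receive similar coefficients. We give a short proof that *swaps* two fitted coefficients. A swap leaves the penalty unchanged, so the separate calculations for the two norms disappear. The proof allows non-convex losses and gives the stated constant, which we show is optimal; the original argument loses a factor of two. We also prove the two theorems on piecewise linear solution paths by one projection argument, with no multipliers, linear systems or nonsingularity conditions.

*Key words and phrases:* Elastic net, grouping effect, solution path, SVM, symmetry.

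## 1. Introduction

A linear classifier labels an input $\boldsymbol x\in\mathbb R^p$ by the sign of $\beta_0+\boldsymbol x^{\mathsf T}\boldsymbol\beta$. Given observations $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{1,-1\}$, one can fit it by minimizing

$$
F(\beta_0,\boldsymbol\beta)=\sum_{i=1}^n\phi\big(y_i(\beta_0+\boldsymbol x_i^{\mathsf T}\boldsymbol\beta)\big)+P(\boldsymbol\beta),
\qquad
P(\boldsymbol\beta)=\frac{\lambda_2}{2}\|\boldsymbol\beta\|_2^2+\lambda_1\|\boldsymbol\beta\|_1. \tag{1}
$$

Here $\phi$ is a loss function and $P$ is the *elastic-net* penalty of Zou and Hastie (2005). Throughout, $\lambda_1\ge0$ and $\lambda_2>0$. The hinge loss $\phi(t)=(1-t)_+$ gives the DrSVM of Wang, Zhu and Zou (2006), hereafter WZZ. Their main theorem bounds the difference between two fitted coefficients by the distance between the corresponding variables. Their other two theorems describe how the fit depends on $\lambda_1$ and $\lambda_2$.

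### 1.1. Earlier proofs

For squared error loss, Zou and Hastie (2005) obtained a grouping bound by subtracting the stationarity equations of two coefficients with the same sign. Zhou (2013) removed the sign condition. For a general Lipschitz loss, which need be neither smooth nor convex, the shortest argument we know is that of WZZ; Zeng and Zhang (2023) also rely on it. It replaces two coefficients by their average, treats the changes in the loss, the $L_1$-norm and the squared $L_2$-norm one at a time, and combines the results.

That argument does not quite reach the stated bound. If the coefficients differ by $d$, averaging lowers the ridge term by $\lambda_2d^2/4$, as equations (6) and (10) of WZZ show. Their equation (11) uses $\lambda_2d^2/2$ instead. With the correct value, the resulting bound is twice the stated one.

Piecewise linearity is a classical feature of parametric quadratic programs (see Gärtner, Jaggi and Maria (2012) for the history). WZZ derive it by introducing slack variables and multipliers and differentiating the Karush-Kuhn-Tucker (KKT) system, without working out the singular case. For the lasso, Mairal and Yu (2012, Lemma 2) have a shorter proof under a rank condition. They interpolate the subgradient conditions between solutions with equal signs, and then establish continuity separately.

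### 1.2. Swapping and projecting

We bound the increase of the objective by a strongly convex function, and evaluate that function at the point where two coefficients have been swapped. The penalty cancels, and what remains is the grouping inequality. For the paths, we show that the solution is always one of finitely many orthogonal projections. Linearity and continuity then follow together.

The ingredients have precedents. Zou and Hastie (2005, Lemma 2) use strict convexity of a symmetric penalty to treat identical variables, and our proof is a quantitative form of that principle. Upper bounds that touch the objective are the basis of majorization methods (Hunter and Lange (2004)). Quadratic growth of a strongly convex function is a textbook fact (Nesterov (2004)), whose one-line proof we include. In the direction of a swap, that line uses small transfers between two coefficients, which Figueiredo and Nowak (2014) employ for ordered weighted $L_1$ penalties. Finally, finite families of affine maps are the standard way to describe projection onto a polyhedron (Facchinei and Pang (2003, Chapter 4)). We assume no result from these sources.

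Section 2 proves the grouping theorem, and Section 3 the path theorems, numbered as in WZZ. Section 4 gives two examples, and Section 5 records some extensions.

## 2. Grouping Effect by Symmetry

Let $\boldsymbol X$ be the matrix with rows $\boldsymbol x_1^{\mathsf T},\dots,\boldsymbol x_n^{\mathsf T}$ and columns $\boldsymbol X_1,\dots,\boldsymbol X_p$. In this section, the only assumption on the loss is that $|\phi(t)-\phi(t')|\le M|t-t'|$ for all $t,t'$. For the hinge loss, $M=1$.

**Theorem 1.** *Let $(\hat\beta_0,\hat{\boldsymbol\beta})$ minimize (1). For all $j$ and $l$,*

$$
|\hat\beta_j-\hat\beta_l|\le\frac{M}{\lambda_2}\|\boldsymbol X_j-\boldsymbol X_l\|_1. \tag{2}
$$

*If $\boldsymbol X_j$ and $\boldsymbol X_l$ have mean zero, Euclidean length one and sample correlation $\rho$, then*

$$
|\hat\beta_j-\hat\beta_l|\le\frac{\sqrt n\,M}{\lambda_2}\sqrt{2(1-\rho)}. \tag{3}
$$

**Proof.** Adding $\boldsymbol h$ to $\hat{\boldsymbol\beta}$ raises the total loss by at most $M\|\boldsymbol X\boldsymbol h\|_1$, so by optimality

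$$
G(\boldsymbol h):=M\|\boldsymbol X\boldsymbol h\|_1+P(\hat{\boldsymbol\beta}+\boldsymbol h)-P(\hat{\boldsymbol\beta})\ge0 .
$$

The function $g(\boldsymbol h)=G(\boldsymbol h)-\frac{\lambda_2}{2}\|\boldsymbol h\|_2^2$ is convex and vanishes at $\boldsymbol 0$. Hence it too is nonnegative:

$$
g(\boldsymbol h)\ge\frac{g(t\boldsymbol h)}{t}\ge-\frac{\lambda_2t}{2}\|\boldsymbol h\|_2^2\longrightarrow0\qquad\text{as }t\downarrow0. \tag{4}
$$

Let $d=|\hat\beta_j-\hat\beta_l|$, and choose $\boldsymbol h$ so that $\hat{\boldsymbol\beta}+\boldsymbol h$ is $\hat{\boldsymbol\beta}$ with entries $j$ and $l$ swapped. The penalty is unchanged, so $g(\boldsymbol h)\ge0$ reads

$$
Md\,\|\boldsymbol X_j-\boldsymbol X_l\|_1\ge\lambda_2d^2 .
$$

This gives (2). The Cauchy-Schwarz inequality then gives (3), because $\|\boldsymbol X_j-\boldsymbol X_l\|_2^2=2(1-\rho)$. $\square$

## 3. Solution Paths by Projection

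We now take $\phi$ to be the hinge loss, with arbitrary data. The proof below shows that a solution exists and that $\hat{\boldsymbol\beta}$ is unique. By *piecewise linear* we mean continuous, and affine on each of finitely many intervals covering the parameter range.

**Theorem 2.** *For each $\lambda_2>0$, the vector $\hat{\boldsymbol\beta}$ is piecewise linear in $\lambda_1\in[0,\infty)$.*

**Theorem 3.** *For each $\lambda_1\ge0$, the vector $\hat{\boldsymbol\beta}$ is piecewise linear in $1/\lambda_2\in(0,\infty)$.*

### 3.1. Proof of Theorems 2 and 3

Put $a=1/\lambda_2$, $b=\lambda_1/\lambda_2$ and $z_i(\boldsymbol\beta)=y_i-\boldsymbol x_i^{\mathsf T}\boldsymbol\beta$.

**Removing the intercept.** The total loss is $\sum_i[y_i(z_i-\beta_0)]_+$. As a function of $\beta_0$, it is nonnegative and piecewise linear, with breaks at $z_1,\dots,z_n$. It therefore attains its minimum at some $z_k$. After division by $\lambda_2$, the problem is to minimize $Q=\min_kQ_k$ over $\boldsymbol\beta$, where

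$$
Q_k(\boldsymbol\beta)=a\sum_{i=1}^n[r_{ik}(\boldsymbol\beta)]_++\frac12\|\boldsymbol\beta\|_2^2+b\|\boldsymbol\beta\|_1,
\qquad r_{ik}=y_i(z_i-z_k).
$$

The function $Q$ is continuous in $(a,b,\boldsymbol\beta)$ and is at least $\frac12\|\boldsymbol\beta\|_2^2$, so a minimizer $\hat{\boldsymbol\beta}$ exists. It is unique, since averaging two solutions with different $\boldsymbol\beta$ would strictly lower (1).

**Finitely many formulas.** Fix $(a,b)$ and choose $k$ with $Q_k(\hat{\boldsymbol\beta})=Q(\hat{\boldsymbol\beta})$. Since $Q_k\ge Q$, the vector $\hat{\boldsymbol\beta}$ also minimizes $Q_k$. Let $\mathcal L$ and $\mathcal E$ be the sets of $i$ for which $r_{ik}(\hat{\boldsymbol\beta})$ is positive and zero, respectively, and let $\boldsymbol\sigma=\operatorname{sign}(\hat{\boldsymbol\beta})\in\{-1,0,1\}^p$. Define

$$
\mathcal A=\{\boldsymbol\beta:\ r_{ik}(\boldsymbol\beta)=0\text{ for }i\in\mathcal E,\ \ \beta_j=0\text{ when }\sigma_j=0\},
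\qquad
\boldsymbol u=\sum_{i\in\mathcal L}y_i(\boldsymbol x_i-\boldsymbol x_k).
$$

Near $\hat{\boldsymbol\beta}$ in the affine space $\mathcal A$, every $r_{ik}$ and every $\beta_j$ keeps its sign. There $Q_k$ equals $\frac12\|\boldsymbol\beta-(a\boldsymbol u-b\boldsymbol\sigma)\|_2^2$ plus a constant. A local minimum of this convex function on $\mathcal A$ is global, so

$$
\hat{\boldsymbol\beta}=\Pi_{\mathcal A}(a\boldsymbol u-b\boldsymbol\sigma), \tag{5}
$$

where $\Pi_{\mathcal A}$ is orthogonal projection onto $\mathcal A$. For each of the finitely many possible $(k,\mathcal L,\mathcal E,\boldsymbol\sigma)$, the right side is an affine function of $(a,b)$.

**Joining the pieces.** Let $\tau=\lambda_1$ for Theorem 2, and $\tau=1/\lambda_2$ for Theorem 3. In both cases $(a,b)$ is affine in $\tau$. By (5), there are distinct affine maps $\boldsymbol v_1,\dots,\boldsymbol v_N$ such that $\hat{\boldsymbol\beta}(\tau)$ is always one of the $\boldsymbol v_\nu(\tau)$. By uniqueness,

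$$
C_\nu:=\{\tau:\hat{\boldsymbol\beta}(\tau)=\boldsymbol v_\nu(\tau)\}
=\{\tau:Q(\boldsymbol v_\nu(\tau);\tau)\le Q(\boldsymbol v_\mu(\tau);\tau)\text{ for all }\mu\},
$$

so each $C_\nu$ is closed in the parameter range.

Two distinct affine maps agree at no more than one $\tau$. Deleting all such points leaves finitely many intervals, each partitioned by the finitely many closed sets $C_\nu$. By connectedness, each interval lies in a single $C_\nu$. Being closed, this $C_\nu$ also contains those endpoints of the interval that belong to the parameter range. Thus $\hat{\boldsymbol\beta}$ is affine on each interval, endpoints included. $\square$

### 3.2. The intercept

The optimal intercept need not be unique, but it can be chosen piecewise linear as well. Let $n_+$ be the number of positive labels. The slope of $\sum_i[y_i(z_i-\beta_0)]_+$ in $\beta_0$ starts at $-n_+$ and rises by one at each $z_i$, counted with multiplicity. Hence the $m$th smallest of $z_1(\hat{\boldsymbol\beta}),\dots,z_n(\hat{\boldsymbol\beta})$, with $m=\max(n_+,1)$, is an optimal intercept. An order statistic of finitely many piecewise linear functions is piecewise linear.

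## 4. Examples

### 4.1. Equality in the grouping bounds

Both (2) and (3) can be attained at every $\rho\in[-1,1]$. Take the hinge loss with $n=4$, $p=2$, $\lambda_1=0$ and $\lambda_2\ge2$. Set $c=\sqrt{(1+\rho)/2}$, $s=\sqrt{(1-\rho)/2}$, and

$$
\boldsymbol y=(1,1,-1,-1)^{\mathsf T},\quad
\boldsymbol w=(1,-1,1,-1)^{\mathsf T},\quad
\boldsymbol X_1=\frac{c\boldsymbol w+s\boldsymbol y}{2},\quad
\boldsymbol X_2=\frac{c\boldsymbol w-s\boldsymbol y}{2}.
$$

The columns have mean zero, length one and correlation $\rho$. Since $(1-t)_+\ge1-t$,

$$
F(\beta_0,\boldsymbol\beta)\ge4-2s(\beta_1-\beta_2)+\frac{\lambda_2}{2}\|\boldsymbol\beta\|_2^2 .
$$

The right side is smallest at $\beta_1=-\beta_2=2s/\lambda_2$. With $\beta_0=0$, every margin at this point is $2s^2/\lambda_2\le1$, so the two sides agree and the point minimizes $F$. Thus $\hat\beta_1-\hat\beta_2=4s/\lambda_2$, which is the right side of both (2) and (3).

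### 4.2. The role of the ridge term

Take the hinge loss with $n=2$, $p=1$, $x_1=y_1=1$ and $x_2=y_2=-1$. By symmetry and convexity, $\beta_0=0$ is optimal. The total loss is then $2(1-\beta)_+$, and

$$
\hat\beta=\min\{1,\ (2-\lambda_1)_+/\lambda_2\}.
$$

If $\lambda_2=0$, the solution is instead $1$ for $0<\lambda_1<2$ and $0$ for $\lambda_1>2$. The condition $\lambda_2>0$ is therefore needed for a continuous path.

## 5. Discussion

We have derived the grouping effect from the symmetry and strong convexity of the penalty, and both path theorems from the projection formula (5). The latter argument describes the paths but does not compute them efficiently, so it does not replace the algorithms of WZZ.

The proof of Theorem 1 gives three extensions with no further work.

- **Local minimizers.** Step (4) uses $G\ge0$ only near $\boldsymbol 0$. The bounds therefore hold at every local minimizer of (1), which matters when the loss is not convex.

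- **Other penalties.** The term $\lambda_1\|\boldsymbol\beta\|_1$ can be replaced by any finite convex function that is invariant under swapping coordinates $j$ and $l$. Examples are ordered weighted $L_1$-norms, and the group lasso penalty with disjoint groups when $j$ and $l$ share a group.

- **Negative correlation.** The elastic-net penalty is also invariant under $(\beta_j,\beta_l)\mapsto(-\beta_l,-\beta_j)$ for $j\ne l$. Using this map in place of the swap gives $|\hat\beta_j+\hat\beta_l|\le(M/\lambda_2)\|\boldsymbol X_j+\boldsymbol X_l\|_1$.
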